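\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\wt}[1]{\langle #1\rangle}

\title{Sharp orders for optimal electrode placement in linearized impedance tomography of a half-space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The electrodes of electrical impedance tomography can be positioned by minimizing the trace of the posterior covariance or by maximizing the information gain. This work determines the optimal values of both criteria, up to constant factors, for a three-dimensional half-space. The model is linearized at a constant conductivity, and the perturbation lies at a positive depth and has a Gaussian prior with Cameron--Martin space $H^\alpha$, $\alpha>3/2$. Let $\varepsilon$ be the noise level, let the number $M\le1/\varepsilon$ of electrodes be large, and set $L=\min\{M^{2/3},\log(1/\varepsilon)\}$. No placement gives a trace of smaller order than $L^{3-2\alpha}$ or a gain of larger order than $L^3\log(1/\varepsilon)$. Randomly placed point electrodes, or sufficiently small discs, attain both orders. In particular, of the order of $(\log(1/\varepsilon))^{3/2}$ such electrodes are necessary and sufficient for noise-limited accuracy. For a horizontally periodic perturbation, $\alpha>9/2$ and small noise, a regular grid misses the optimal trace by a power of $M$. The proof writes the measurements as averages over chords of a paraboloid and uses the lines contained in its complexification.
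\end{abstract}

\begin{keywords}
Electrical impedance tomography, electrode placement, A-optimality, D-optimality, random design, lower bounds
\end{keywords}

\begin{AMS}
65N21, 35R30, 62K05, 62F15
\end{AMS}

\section{Introduction}
\label{sec:intro}
In {\em electrical impedance tomography} (EIT), currents are fed into a body through electrodes, and the conductivity is estimated from the resulting voltages. A device with $M$ electrodes records at most $M(M-1)/2$ independent numbers. How much these numbers reveal depends on where the electrodes are attached.

Hyv\"onen, Sepp\"anen and Staboulis \cite{HSS} proposed choosing the positions by {\em Bayesian experiment design}. They linearized the {\em complete electrode model} (CEM) at the prior mean, optimized the A- and D-criteria by steepest descent, and observed improvements over equidistant electrodes in two dimensions. Later computational studies include \cite{Arsene,HJMV,Smyl}. These works produce good configurations for particular instances. They leave open how good the best configuration is as $M$ grows and the noise decreases, and hence how much there is to gain from optimization.

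The theory of finitely many electrodes has mostly proceeded by approximating continuum data; see, e.g., \cite{Garde,Harrach}. The strongest three-dimensional result of this type known to us is due to Alberti, Aroua, Felisi and Santacesaria \cite{AAFS}. For the nonlinear CEM, with conductivities known near an analytic boundary, they show that $O((\log C_0)^2)$ quasi-uniform electrodes retain a Lipschitz stability estimate whose full-data constant is $C_0$. The exponent $2$ is the dimension of the boundary. For a class with $n$ parameters they obtain $O(n^{29/6})$ electrodes, point out the lower bound of order $\sqrt n$, and leave the optimal dependence open. If arbitrary boundary currents are available, $2n+1$ random scalar measurements give uniqueness in identifiable analytic classes \cite{APSS}. For continuum data and interior perturbations, Sarieddine and Jimenez \cite{SJ} proved that the linearized map has of the order of $(\log(1/\varepsilon))^3$ singular values above $\varepsilon$. Thus, at the noise level $\varepsilon$, resolving the boundary calls for about $(\log(1/\varepsilon))^2$ electrodes, whereas counting only demands $(\log(1/\varepsilon))^{3/2}$.

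In this paper we show that counting gives the right answer for the linearized design problem on a half-space, the standard geometry of geophysical surveys. The background conductivity is constant. The unknown perturbation occupies a buried block or a buried, horizontally periodic layer, and its Gaussian prior has Cameron--Martin space $H^\alpha$ with $\alpha>3/2$. The noise is white, $M\le1/\varepsilon$ is large enough, and
\begin{equation}
\label{eq:L}
L=\min\big\{M^{2/3},\ \log(1/\varepsilon)\big\}.
\end{equation}
We call the electrodes {\em small} if they are points or discs of radius at most $\varepsilon M^{-3}$. There are three results.

(i) For every placement of points or of discs of radius at most one, the trace of the posterior covariance is at least $cL^{3-2\alpha}$ and the information gain is at most $CL^3\log(1/\varepsilon)$ (Theorem~\ref{thm:lower}).

(ii) Small electrodes drawn independently and uniformly from a square attain both orders with any prescribed probability less than one (Theorem~\ref{thm:random}). This is the main result. It also yields that $O(\sqrt n)$ generic point electrodes determine the first $n$ modes of the prior in the linearized model (Corollary~\ref{cor:modes}).

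(iii) For the periodic layer and $\varepsilon\le\exp(-M^{2/3})$, the trace for a regular grid of small electrodes on the same square exceeds the optimum by a factor of at least $cM^{\alpha/3-3/2}$ (Theorem~\ref{thm:grid}). This factor is unbounded if $\alpha>9/2$. For the largest posterior eigenvalue, the loss is a power of $M$ for every $\alpha>3/2$.

The difficulty in (ii) is that only $2M$ coordinates are available for making some $M^2$ measurements quantitatively independent. We write the measurements as averages of an analytic function over the chords that join the electrodes after these are lifted to a paraboloid. The complexified paraboloid contains two families of lines, and $\sqrt\ell$ lines from each family span $\ell$ planes. This gives about $\ell^{3/2}$ {\em complex} electrode positions that stably determine polynomials of degree $\ell$. A determinant estimate transfers the conclusion to real, random positions. Two planar precursors should be mentioned: the relation between linearized EIT and the hyperbolic X-ray transform \cite{Berenstein}, and the recovery of a polynomial from integrals over the chords between points of a circle \cite{Marr}.

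Section~\ref{sec:model} fixes the electrode models, and Section~\ref{sec:Bayes} defines the criteria and proves (i). The chord averages are studied in Section~\ref{sec:chords}. Sections~\ref{sec:random} and~\ref{sec:grid} prove (ii) and (iii), and Section~\ref{sec:conc} concludes.

\section{Electrode models on a half-space}
\label{sec:model}
We first describe the forward problem and then compare the linearizations for discs and for points.

\subsection{Forward problem}
Let $\Omega=\{x=(x',x_3)\in\R^3\mid x_3>0\}$ and identify $\partial\Omega$ with $\R^2$. At unit conductivity, a unit current entering at $a\in\R^2$ generates the potential
$$
u_a(x)=\frac1{2\pi|x-a|}.
$$
The electrodes are centered at $a_1,\dots,a_M\in\R^2$. A current pattern $I$ belongs to the space $\R^M_\diamond$ of vectors with zero sum. It induces a boundary current $g_I$ and the potential $u_I=\int u_a\dd g_I(a)$.

For {\em point electrodes} \cite{HHH}, to which we assign the radius $r=0$, one has $g_I=\sum_mI_m\delta_{a_m}$. In the CEM \cite{Somersalo}, the electrodes $E_m$ are discs of radius $r\in(0,1]$ with disjoint closures and a fixed contact impedance $z>0$. Then $g_I$ has a density in $L^2(E)$, $E=\cup E_m$, and together with the electrode voltages $U_m$ it satisfies
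\begin{equation}
\label{eq:cem}
(z+S)g_I=U_m\quad\text{on }E_m,\qquad\int_{E_m}g_I\dd a=I_m,\qquad m=1,\dots,M.
\end{equation}
Here $S$ is the positive semidefinite operator on $L^2(E)$ with kernel $(2\pi|a-b|)^{-1}$. Equivalently, $g_I$ minimizes $\langle(z+S)g,g\rangle$ among the densities with net currents $I_m$.

\subsection{Linearized measurements}
Let $D=(-\frac12,\frac12)^2\times(1,2)$ and let $\|\cdot\|$ be the norm of the real space $L^2(D)$. A conductivity perturbation $\kappa\in L^2(D)$ is extended to $\Omega$ in one of two ways. In the {\em block case} it vanishes outside $D$. In the {\em layer case} it is $1$-periodic in $x_1$ and $x_2$ and vanishes unless $1<x_3<2$. Everything before Section~\ref{sec:grid} applies to both cases. Summation over the period cells shows that, for fixed $p>2$ and uniformly in $a\in\R^2$,
\begin{equation}
\label{eq:cells}
\int_\Omega|\kappa|\,|x-a|^{-p}\dd x\le C\|\kappa\|,\qquad\int_\Omega\kappa^2|x-a|^{-p}\dd x\le C\|\kappa\|^2.
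\end{equation}
Consequently, the function
\begin{equation}
\label{eq:F}
F_\kappa(a,b)=\int_\Omega\kappa\,\nabla u_a\cdot\nabla u_b\dd x,\qquad a,b\in\R^2,
\end{equation}
and its gradient are bounded by $C\|\kappa\|$.

The linearized voltage $U'(\kappa;I)\in\R^M_\diamond$ is defined by the usual sensitivity formula (cf.~\cite[Section~2.2]{HSS}),
\begin{equation}
\label{eq:sens}
\tilde I\cdot U'(\kappa;I)=-\int_\Omega\kappa\,\nabla u_I\cdot\nabla u_{\tilde I}\dd x=-\iint F_\kappa\dd g_I\dd g_{\tilde I},\qquad\tilde I\in\R^M_\diamond.
\end{equation}
As in \cite{HSS}, a unit current is driven from the first electrode to each of the others in turn. The resulting $M-1$ linearized voltage vectors form $J\kappa\in\R^{M(M-1)}$. We write $J_r$ when the radius needs to be displayed.

\begin{lemma}
\label{lem:discs}
For every configuration, $\|J_r\|\le CM^3$ and $\|J_r-J_0\|\le CrM^3$ as operators on $L^2(D)$, with $C=C(z)$.
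\end{lemma}

\begin{proof}
Let $r>0$. The integral of $(2\pi|a-b|)^{-1}$ over $b\in E$ is at most that over the disc of the same area centered at $a$. The Schur test thus gives $\|S\|\le r\sqrt M$. Comparing $g_I$ with the density that is constant on each electrode, we get
$$
\|g_I\|_{L^1}^2\le M\pi r^2\|g_I\|_{L^2}^2\le M\big(1+r\sqrt M/z\big)|I|^2.
$$
Hence $g_I$ has total variation at most $CM|I|$, which is also true for $r=0$. By \eqref{eq:sens}, each entry of $J_r\kappa$ is bounded by $CM^2\|\kappa\|$. Replacing $F_\kappa$ on $E_m\times E_{m'}$ by $F_\kappa(a_m,a_{m'})$ turns the entry into that of $J_0\kappa$ and changes it by at most $CrM^2\|\kappa\|$. There are fewer than $M^2$ entries.
\end{proof}

\section{Bayesian criteria and bounds for all electrode positions}
\label{sec:Bayes}
The data are $J\kappa$ plus independent Gaussian errors of mean zero and standard deviation $\varepsilon$. Throughout, $2\le M\le1/\varepsilon$ and $L$ is given by \eqref{eq:L}. Note that $L\ge\log M$.

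The prior is a centered Gaussian measure on $L^2(D)$ with covariance $\Gamma_{\rm pr}$. Its Cameron--Martin space $H$ has the norm $\|\kappa\|_H=\|\Gamma_{\rm pr}^{-1/2}\kappa\|$. We assume that, with equivalent norms and some $\alpha>3/2$,
$$
H=H^\alpha(D)\ \text{ in the block case},\qquad H=H^\alpha\big((\R/\Z)^2\times(1,2)\big)\ \text{ in the layer case}.
$$
Mat\'ern priors and their periodizations are examples. By the standard asymptotics of Sobolev embeddings, the decreasing eigenvalues of $\Gamma_{\rm pr}$ satisfy $\gamma_k\asymp k^{-2\alpha/3}$. The span of the first $n$ eigenfunctions is denoted by $V_n$, so that
\begin{equation}
\label{eq:Vn}
\gamma_n\|\kappa\|_H^2\le\|\kappa\|^2,\qquad\kappa\in V_n.
\end{equation}
Unless stated otherwise, the constants $c,C>0$ depend only on the prior and on $z$.

The posterior covariance $\Gamma_*=(\Gamma_{\rm pr}^{-1}+\varepsilon^{-2}J^*J)^{-1}$ is the inverse of the operator defined by the form
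$$
Q(\kappa)=\|\kappa\|_H^2+\varepsilon^{-2}|J\kappa|^2,\qquad\kappa\in H.
$$
Its eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ are the min-max values of $\|\kappa\|^2/Q(\kappa)$. In particular, $\lambda_k\le\gamma_k$. Let $s_1\ge s_2\ge\dots$ be the singular values of $J$ as an operator on $H$. The two criteria of \cite{HSS}, in their function space form \cite{Alexanderian}, are
$$
\psi_{\rm A}={\rm tr}\,\Gamma_*=\sum_k\lambda_k,\qquad\psi_{\rm D}=\frac12\sum_k\log\big(1+\varepsilon^{-2}s_k^2\big).
$$
The first is the mean square error of the posterior mean and is to be minimized. The second is the expected information gain and is to be maximized. In finite dimensions it equals $\frac12\log\det\Gamma_{\rm pr}-\frac12\log\det\Gamma_*$.

The following bounds combine a count of the measurements with the interior analyticity of the potentials. The latter is the familiar source of instability in EIT \cite{Mandache}, and we use it in the same way as \cite{SJ}.

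\begin{theorem}
\label{thm:lower}
For every configuration of $M\le1/\varepsilon$ electrodes of radius $r\in[0,1]$, placed anywhere on $\partial\Omega$,
$$
\psi_{\rm A}\ge cL^{3-2\alpha},\qquad\psi_{\rm D}\le CL^3\log(1/\varepsilon),\qquad\lambda_1\ge cL^{-2\alpha}.
$$
\end{theorem}

\begin{proof}
Suppose that $x\in\C^3$ satisfies ${\rm Re}\,x_3>3/4$ and $|{\rm Im}\,x|<1/4$. Then the real part of $(x-a)\cdot(x-a)$ is at least $\frac89|{\rm Re}\,x-a|^2$. Hence $\nabla u_a$ is holomorphic in this region and bounded by $C|{\rm Re}\,x-a|^{-2}$. We sum over the period cells in the layer case and use the bound on $g_I$ from the proof of Lemma~\ref{lem:discs}. It follows that each entry of $J\kappa$ has the form $\int_D\kappa f\dd x$, where $f$ is holomorphic and bounded by $CM^2$ in a fixed complex neighborhood of $\overline D$.

The Chebyshev expansion of $f$, truncated to degree less than $p$ in each variable, has error at most $CM^2e^{-cp}$ on $D$. For $p=\lceil C\log(1/\varepsilon)\rceil$, we therefore have
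\begin{equation}
\label{eq:Z}
|J\kappa|\le\varepsilon\|\kappa\|
\end{equation}
on the orthogonal complement of a space of dimension $p^3$. The same inequality holds on $\ker J$, whose codimension is at most $M^2$. Thus \eqref{eq:Z} holds on a subspace $Z$ of codimension $n\le CL^3$.

The space $Z\cap V_{n+k}$ has dimension at least $k$, and $Q(\kappa)\le(\gamma_{n+k}^{-1}+1)\|\kappa\|^2$ on it. Hence $\lambda_k\ge c(n+k)^{-2\alpha/3}$, which gives the first and third claims. On $H\cap Z\cap V_{k-1}^\perp$ we have $|J\kappa|^2\le\varepsilon^2\gamma_k\|\kappa\|_H^2$, so $s_{n+k}^2\le\varepsilon^2\gamma_k$. Since $s_1\le C\varepsilon^{-3}$ by Lemma~\ref{lem:discs}, we obtain $\psi_{\rm D}\le Cn\log(1/\varepsilon)+\frac12{\rm tr}\,\Gamma_{\rm pr}$.
\end{proof}

\section{Averages over chords of a paraboloid}
\label{sec:chords}
In this section we reduce the design problem to a question about polynomials and answer it, first for complex and then for random positions. The letter $\ell$ denotes an integer with $\ell\ge16$. Constants and powers of $\ell$ are absorbed in factors $e^{C\ell}$.

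\subsection{Representation of the measurements}
For $a\in\C^2$, set $\hat a=(a_1,a_2,a_1^2+a_2^2)$, where $a_1,a_2$ now denote the coordinates of $a$. The {\em chord average} of a function $\Phi$ of three variables is
$$
X\Phi(a,b)=\int_0^1\Phi\big(\tau\hat a+(1-\tau)\hat b\big)\dd\omega(\tau),\qquad{\rm d}\omega(\tau)=\frac{{\rm d}\tau}{\pi\sqrt{\tau(1-\tau)}}.
$$
It is symmetric in $a$ and $b$, and $\omega$ is a probability measure. The weight of a multi-index $\beta\in\N_0^3$ is $\wt\beta=\beta_1+\beta_2+2\beta_3$.

\begin{lemma}
\label{lem:repr}
The function
$$
\Phi_\kappa(y)=\frac1{8\pi^2}\int_\Omega\kappa(x)\,\Delta_x\frac1{|x|^2-2x'\cdot y'+y_3}\dd x=\sum_\beta c_\beta(\kappa)y^\beta
$$
is holomorphic near the polydisc $|y_1|,|y_2|\le1/8$, $|y_3|\le1/64$, and $|c_\beta(\kappa)|\le C8^{\wt\beta}\|\kappa\|$. Moreover, $F_\kappa(a,b)=X\Phi_\kappa(a,b)$ for all $a,b\in\R^2$ with $|a|,|b|\le1/8$.
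\end{lemma}

\begin{proof}
On the support of $\kappa$ we have $|x|\ge1$. For $y$ near the polydisc, the denominator thus has modulus at least $|x|^2/3$, and the Laplacian is $O(|x|^{-4})$. The first two claims follow from \eqref{eq:cells} and the Cauchy estimates.

For the last one, use $\nabla u_a\cdot\nabla u_b=\frac12\Delta(u_au_b)$ and the Feynman parameter identity
$$
\frac1{\sqrt{AB}}=\int_0^1\frac{{\rm d}\omega(\tau)}{\tau A+(1-\tau)B},\qquad A,B>0,
$$
with $A=|x-a|^2$ and $B=|x-b|^2$. Here $\tau A+(1-\tau)B=|x|^2-2x'\cdot y'+y_3$ for $y=\tau\hat a+(1-\tau)\hat b$.
\end{proof}

Currents of zero sum do not see the affine part of $\Phi_\kappa$. The next lemma shows that the remaining coefficients of low weight suffice. Put
$$
\mu_\ell(\kappa)=\max\big\{|c_\beta(\kappa)|\ \big|\ |\beta|\ge2,\ \wt\beta\le\ell/2\big\}.
$$

\begin{lemma}
\label{lem:moments}
For all $\kappa\in H$,
$$
\|\kappa\|^2\le C\|\kappa\|_H\big(\ell^{-\alpha}\|\kappa\|+e^{C\ell}\mu_\ell(\kappa)\big).
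$$
\end{lemma}

\begin{proof}
There is a function $h$, supported in a fixed compact subset of $\Omega$, such that
\begin{equation}
\label{eq:h}
\|\kappa\|^2=\int_\Omega\kappa\,\Delta h\dd x,\qquad\|h\|_{H^{\alpha+2}}\le C\|\kappa\|_H.
\end{equation}
In the block case, solve the Poisson equation for a compactly supported $H^\alpha$ extension of $\kappa|_D$ and cut the solution off outside a neighborhood of $\overline D$. In the layer case, do the same on $(\R/\Z)^2\times(0,3)$ with Dirichlet conditions and a cutoff in $x_3$. Then multiply by a function $\chi(x')\in C_0^\infty(\R^2)$ whose integer translates sum to one. The translates of $\Delta h$ sum to $\kappa$ on $D$, which gives \eqref{eq:h}.

Let $\tilde x=x/|x|^2$ and define $\tilde h$ by $h(x)=|x|^{-6}\tilde h(\tilde x)$. Extended evenly in $\tilde x_3$, this function has a fixed compact support and $H^{\alpha+2}$ norm at most $C\|\kappa\|_H$. There is a polynomial $P$ of total degree at most $\ell/2-4$, even in $\tilde x_3$, with
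\begin{equation}
\label{eq:jackson}
\|\tilde h-P\|_{H^2((-1,1)^3)}\le C\ell^{-\alpha}\|\kappa\|_H.
\end{equation}
Indeed, choose $R>1$ so that $(-R,R)^3$ contains the support, substitute $\tilde x_i=R\cos\theta_i$, and truncate the cosine series.

For $f=\tilde h-P$ and $|x|\ge1$, the chain rule gives
$$
\big|\Delta_x\big(|x|^{-6}f(\tilde x)\big)\big|\le C|x|^{-8}\sum_{|\beta|\le2}|(\partial^\beta f)(\tilde x)|.
$$
Since ${\rm d}\tilde x=|x|^{-6}{\rm d}x$ and $|\tilde x|\le1$, the Schwarz inequality, \eqref{eq:cells} with $p=10$, and \eqref{eq:jackson} imply
\begin{equation}
\label{eq:err}
\Big|\int_\Omega\kappa\,\Delta_x\big(|x|^{-6}f(\tilde x)\big)\dd x\Big|\le C\ell^{-\alpha}\|\kappa\|\,\|\kappa\|_H.
\end{equation}

Next set $p_\beta(\tilde x)=\tilde x_1^{\beta_1}\tilde x_2^{\beta_2}|\tilde x|^{2\beta_3}$. Substituting $\tilde x_3^2=|\tilde x|^2-\tilde x_1^2-\tilde x_2^2$ in $P$, we can write
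$$
|x|^{-6}P(\tilde x)=|x|^{-2}|\tilde x|^4P(\tilde x)=\sum_{\beta_3\ge2,\ \wt\beta\le\ell/2}d_\beta\,|x|^{-2}p_\beta(\tilde x).
$$
Expansion in Legendre polynomials shows that $\sum|d_\beta|\le e^{C\ell}\|P\|_{L^2((-1,1)^3)}\le e^{C\ell}\|\kappa\|_H$. On the other hand, the geometric series for $|x|^{-2}(1-2\tilde x'\cdot y'+|\tilde x|^2y_3)^{-1}$ gives
$$
c_\beta(\kappa)=\frac{(-1)^{\beta_3}2^{\beta_1+\beta_2}}{8\pi^2}\,\frac{|\beta|!}{\beta!}\int_\Omega\kappa\,\Delta_x\big(|x|^{-2}p_\beta(\tilde x)\big)\dd x.
$$
The contribution of $P$ to \eqref{eq:h} is therefore at most $e^{C\ell}\|\kappa\|_H\,\mu_\ell(\kappa)$. Adding \eqref{eq:err} completes the proof.
\end{proof}

\subsection{Complex electrode positions}
Let $\Pcal_\ell$ be the real span of the monomials $y^\beta$ with $|\beta|\ge2$ and $\wt\beta\le\ell$, equipped with the Euclidean norm $|\cdot|$ of the coefficients. Its dimension is at most $\ell^3$. Set
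$$
q=\big\lceil\sqrt{\ell+1}\,\big\rceil,\qquad N+1=2(q+1)(\ell+1)\le C\ell^{3/2}.
$$
A {\em tuple} is a list $b=(b_0,\dots,b_N)$ of points in $\C^2$. It defines a linear map $T_b$ with values in the Euclidean space $\C^{N\times N}$ by
\begin{equation}
\label{eq:T}
(T_b\Phi)_{jk}=X\Phi(b_j,b_k)-X\Phi(b_j,b_0)-X\Phi(b_0,b_k)+X\Phi(b_0,b_0).
\end{equation}
This map annihilates affine functions.

\begin{proposition}
\label{prop:complex}
There is a tuple $b^\circ$, all of whose coordinates have modulus at most one, such that $|\Phi|\le e^{C\ell}|T_{b^\circ}\Phi|$ for every $\Phi$ in the complexification of $\Pcal_\ell$.
\end{proposition}

\begin{proof}
In the coordinates $\xi=y_1+{\rm i}y_2$, $\zeta=y_1-{\rm i}y_2$, the paraboloid is $y_3=\xi\zeta$. Its subsets $\{\xi=s\}$ and $\{\zeta=t\}$ are lines. They are the two axes of the plane
$$
\Pi_{s,t}(v,w)=(s+w,\ t+v,\ st+sv+tw),\qquad v,w\in\C,
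$$
written in the coordinates $(\xi,\zeta,y_3)$. Let $\Ucal$ be the set of $(\ell+1)$th roots of unity, and put
$$
\Scal_0=\Big\{\frac j{8q}\ \Big|\ j=0,\dots,q-1\Big\},\quad\Tcal_0={\rm i}\Scal_0,\quad\Scal=\Scal_0\cup\{1\},\quad\Tcal=\Tcal_0\cup\{1\}.
$$
The tuple $b^\circ$ lists the points with $(\xi,\zeta)\in\Scal\times\Ucal$ and those with $(\xi,\zeta)\in\Ucal\times\Tcal$, repetitions being allowed.

Let $\theta=|T_{b^\circ}\Phi|$. We call a number {\em negligible} if its modulus is at most $e^{C\ell}\theta$, and a polynomial of degree at most $\ell$ negligible if all its coefficients are. Affine substitutions with bounded coefficients preserve this property.

{\em Step 1: $\Phi$ is almost affine on each plane.} The quantity
\begin{equation}
\label{eq:second}
X\Phi(b_j^\circ,b_j^\circ)+X\Phi(b_k^\circ,b_k^\circ)-2X\Phi(b_j^\circ,b_k^\circ)
\end{equation}
equals $Y_{jj}+Y_{kk}-2Y_{jk}$, where $Y=T_{b^\circ}\Phi$ and entries with an index $0$ are read as zero. Its modulus is thus at most $4\theta$. Fix $s\in\Scal$, $t\in\Tcal$ and write $\Phi(\Pi_{s,t}(v,w))=\phi(v,w)=\sum\phi_{kl}v^kw^l$. For the chord from $\Pi_{s,t}(v,0)$ to $\Pi_{s,t}(0,w)$, the expression \eqref{eq:second} becomes
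\begin{equation}
\label{eq:plane}
\phi(v,0)+\phi(0,w)-2\sum_{k,l}B_{kl}\phi_{kl}v^kw^l,\qquad B_{kl}=\int_0^1\tau^k(1-\tau)^l\dd\omega.
\end{equation}
This polynomial has degree at most $\ell$ and is bounded by $4\theta$ when $(t+v,s+w)\in\Ucal^2$. It is negligible by discrete Fourier inversion. Its coefficient of $v^kw^l$ is $-2B_{kl}\phi_{kl}$ for $k,l\ge1$, and $B_{kl}\ge4^{-\ell}\omega([\frac14,\frac34])$. Its coefficient of $v^k$ is $(1-2B_{k0})\phi_{k0}$ for $k\ge2$, and $B_{k0}\le B_{20}=3/8$. The powers of $w$ are treated in the same way. Hence $\phi_{kl}$ is negligible whenever $k+l\ge2$.

{\em Step 2: removal of the affine parts.} The four points of the paraboloid with $(\xi,\zeta)\in\{0,1\}^2$ are affinely independent. Subtract an affine function from $\Phi$ to get a polynomial $\Psi$ that vanishes at them. By Step~1, the restriction of $\Psi$ to each line $\{\xi=s\}$, $s\in\Scal$, or $\{\zeta=t\}$, $t\in\Tcal$, is affine up to a negligible polynomial. Such a restriction is negligible as soon as its values at the parameters $0$ and $1$ are. This applies first to the four lines with $s,t\in\{0,1\}$. It then applies to every other line, since that line meets two of these four at the parameters $0$ and $1$. The affine part of $\Psi\circ\Pi_{s,t}$ can be read off from the two axes. Thus $\Psi\circ\Pi_{s,t}$ is negligible for all $s\in\Scal$, $t\in\Tcal$.

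{\em Step 3: interpolation across the planes.} Fix $\xi,\zeta$ with $|\xi-1|,|\zeta-1|\le1/8$. By Step~2, the polynomial $y_3\mapsto\Psi(\xi,\zeta,y_3)$ takes negligible values at the $q^2\ge\ell+1$ nodes
$$
h_{s,t}=t\xi+s\zeta-st,\qquad s\in\Scal_0,\ t\in\Tcal_0.
$$
They satisfy
$$
h_{s,t}-h_{s',t'}=(t-t')(\xi-s)+(s-s')(\zeta-t').
$$
The factors $\xi-s$ and $\zeta-t'$ are within $1/4$ of $1$, while $s-s'$ is real and $t-t'$ is imaginary. For $(s,t)\ne(s',t')$ we conclude that
$$
|h_{s,t}-h_{s',t'}|\ge\tfrac12|(s-s')+(t-t')|\ge\frac1{16q}.
$$
By comparing areas in $\C$, the $k$th nearest neighbor of a node is at distance at least $c\sqrt k/q$. The product of the distances from one node to all the others is therefore at least
$$
(c/q)^{q^2-1}\sqrt{(q^2-1)!}\ \ge\ e^{-C\ell}.
$$
As the nodes are bounded, the Lagrange basis polynomials are at most $e^{C\ell}$ for $|y_3|\le1$. It follows that $|\Psi|\le e^{C\ell}\theta$ on a fixed polydisc, so $\Psi$ is negligible by the Cauchy estimates. Finally, $\Phi$ is obtained from $\Psi$ by deleting the affine terms.
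\end{proof}

\subsection{Real electrode positions}
A {\em random tuple} consists of $N+1$ independent points distributed uniformly in $[-1,1]^2$. The passage from $b^\circ$ to such tuples is an estimate of the Mahler measure type \cite{Mahler}. What makes it effective is that each measurement involves only three electrodes.

\begin{lemma}
\label{lem:det}
There is an absolute constant $C_1$ such that $\|T_b\|^2\le e^{C_1\ell}$ on $\Pcal_\ell$ for every tuple in $[-1,1]^2$, and such that for a random tuple and any fixed subspace $W\subset\Pcal_\ell$ of dimension $d$,
$$
\E\log\det\big((T_b|_W)^*(T_b|_W)\big)\ge-C_1\ell d.
$$
\end{lemma}

\begin{proof}
The norm bound holds because the chords lie in $[-1,1]^2\times[0,2]$. Represent $T_b|_W$ by an $N^2\times d$ matrix in an orthonormal basis of $W$. At $b=b^\circ$, all $d$ singular values are at least $e^{-C\ell}$. There are at most $N^{2d}\le e^{C\ell d}$ minors of order $d$. By the Cauchy--Binet formula, one of them, say $p(b)$, satisfies $|p(b^\circ)|\ge e^{-C\ell d}$.

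Each row of the matrix depends on at most six scalar coordinates of $b$, and its entries are polynomials of degree at most $\ell$. The degrees of $p$ in the separate coordinates thus add up to at most $6\ell d$.

The function $w\mapsto\frac12\int_{-1}^1\log|x-w|\dd x-\log(1+|w|)$ is continuous on $\C$ and tends to zero at infinity, so it is bounded below. By factorization, every complex polynomial $f$ of one variable satisfies
$$
\frac12\int_{-1}^1\log|f(x)|\dd x\ge\log|f(x^\circ)|-C\deg f,\qquad x^\circ\in\C,\ |x^\circ|\le1.
$$
Applying this to the coordinates of $b$ one after another gives $\E\log|p(b)|\ge\log|p(b^\circ)|-6C\ell d$. The determinant in the claim is at least $|p(b)|^2$, again by the Cauchy--Binet formula.
\end{proof}

A lower bound for the determinant still allows some singular values to be very small. Their number is reduced by combining several tuples. We track the growth of a log-determinant, a standard device in sequential design.

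\begin{proposition}
\label{prop:groups}
For each $j\in\N_0$ there is $K_j\ge\max\{j,1\}$ with the following property. Let $1\le k\le\ell$ and let $G=\sum T_b^*T_b$, where the sum runs over $jk$ independent random tuples. Then the number $\nu$ of eigenvalues of $G$ on $\Pcal_\ell$ that are smaller than $e^{-K_j\ell}$ satisfies
$$
\E\,\nu\le K_j\,\ell^3k^{-j}.
$$
\end{proposition}

\begin{proof}
We first consider a fixed subspace $W$ of dimension $d$ and the maps $T_1,\dots,T_k$ of $k$ independent random tuples. Let $t=e^{-(C_1+2)\ell}$ and define operators on $W$ by
$$
A_i=t+\sum_{p=1}^i(T_p|_W)^*(T_p|_W),\qquad i=0,\dots,k.
$$
Let $W_i$ be the spectral subspace of $A_i$ for the eigenvalues below $2t$. The dimensions $d_i=\dim W_i$ are nonincreasing. The operator $A_i^{-1/2}A_{i+1}A_i^{-1/2}$ is at least the identity. By interlacing, its determinant is at least that of its compression to $W_i$. Since $W_i$ is invariant under $A_i$, this gives
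$$
\frac{\det A_{i+1}}{\det A_i}\ge(2t)^{-d_i}\det\big((T_{i+1}|_{W_i})^*(T_{i+1}|_{W_i})\big).
$$
By Lemma~\ref{lem:det}, the logarithm of the right-hand side has expectation at least $\ell d_i$ given the first $i$ tuples. Summing over $i$, we obtain
$$
k\ell\,\E\,d_k\le\E\log\frac{\det A_k}{\det A_0}\le d\log\big(1+ke^{C_1\ell}/t\big)\le C\ell d.
$$
Hence
\begin{equation}
\label{eq:round}
\E\,d_k\le\frac{Cd}k,\qquad\sum_{p=1}^k|T_p\Phi|^2\ge t|\Phi|^2\quad\text{for }\Phi\in W\cap W_k^\perp.
\end{equation}

We now use induction on $j$. The case $j=0$ follows from $\dim\Pcal_\ell\le\ell^3$. Given $G$ for some $j$, let $W$ be its spectral subspace for the eigenvalues below $e^{-K_j\ell}$. Apply \eqref{eq:round} conditionally on $G$ with $k$ new tuples, and set $G'=G+\sum_pT_p^*T_p$. Write $\Phi\in W_k^\perp$ as $\Phi_0+\Phi_1$ with $\Phi_0\in W^\perp$ and $\Phi_1\in W\cap W_k^\perp$. If $\theta^2=\langle G'\Phi,\Phi\rangle$, then
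$$
|\Phi_0|\le e^{K_j\ell/2}\theta,\qquad\sqrt t\,|\Phi_1|\le\theta+\sqrt k\,e^{C_1\ell/2}|\Phi_0|.
$$
Thus $|\Phi|^2\le e^{K_{j+1}\ell}\theta^2$ on $W_k^\perp$ for a large enough $K_{j+1}$. By the min-max principle, $G'$ has at most $d_k$ eigenvalues below $e^{-K_{j+1}\ell}$, and $\E\,d_k\le CK_j\ell^3k^{-j-1}$.
\end{proof}

\section{Random electrode positions attain the optimal orders}
\label{sec:random}
It remains to pass from polynomials to $\Phi_\kappa$. This is done by using only the electrodes in a small square, whose size does not depend on $\ell$.

\begin{lemma}
\label{lem:transfer}
For every $K\ge1$ there are $\rho\in(0,1/64]$ and $K'>0$, independent of $\ell$, with the following property. Consider at most $K\ell$ tuples $b$ in $[-1,1]^2$ such that all the points $\rho b_j$ are electrode centers. Suppose that $\sum T_b^*T_b$ has $\nu$ eigenvalues below $e^{-K\ell}$. Then
$$
\|\kappa\|^2\le C_2\|\kappa\|_H\big(\ell^{-\alpha}\|\kappa\|+e^{K'\ell}|J_0\kappa|\big)
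$$
on a subspace of $H$ of codimension at most $\nu$. The constant $C_2$ is independent of $K$.
\end{lemma}

\begin{proof}
Let $\Phi(y)=\Phi_\kappa(\rho y_1,\rho y_2,\rho^2y_3)=\sum c_\beta(\kappa)\rho^{\wt\beta}y^\beta$. By Lemma~\ref{lem:repr}, $X\Phi(a,b)=F_\kappa(\rho a,\rho b)$ for $a,b\in[-1,1]^2$. In view of \eqref{eq:sens} and \eqref{eq:T}, each entry of $T_b\Phi$ is a signed sum of at most four entries of $J_0\kappa$.

Split $\Phi$ into an affine function, a polynomial $\Phi^\ell\in\Pcal_\ell$, and the terms of weight larger than $\ell$. There are at most $C2^n$ multi-indices of weight $n$, and $|y^\beta|\le2^{\wt\beta}$ on $[-1,1]^2\times[0,2]$. On this set the last part is thus at most $C\|\kappa\|\sum_{n>\ell}(32\rho)^n\le C(32\rho)^\ell\|\kappa\|$. Consequently, every entry of $T_b\Phi^\ell$ is bounded by $4|J_0\kappa|+C(32\rho)^\ell\|\kappa\|$.

Require $\Phi^\ell$ to be orthogonal to the $\nu$ exceptional eigenvectors. These are $\nu$ linear conditions on $\kappa$. Under them,
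$$
\mu_\ell(\kappa)\le\rho^{-\ell/2}|\Phi^\ell|\le e^{C(K)\ell}\big(\rho^{-\ell/2}|J_0\kappa|+\rho^{\ell/2}\|\kappa\|\big),
$$
where $C(K)$ is independent of $\rho$ and $\ell$. Insert this in Lemma~\ref{lem:moments} and choose $\rho$ so small that $e^{(C+C(K))\ell}\rho^{\ell/2}\le e^{-\alpha\ell}\le\ell^{-\alpha}$.
\end{proof}

\begin{theorem}
\label{thm:random}
Let $\delta\in(0,1)$ and $\eta\in(0,2/3)$. There are $c,C,M_0>0$, depending only on $\delta$, $\eta$, $z$ and the prior, such that the following holds for $M_0\le M\le1/\varepsilon$ and $0\le r\le\varepsilon M^{-3}$. If the electrode centers are independent and uniformly distributed in $[-\frac12,\frac12]^2$, then with probability at least $1-\delta$ the electrodes have disjoint closures and
\begin{gather*}
\psi_{\rm A}\le CL^{3-2\alpha},\qquad\psi_{\rm D}\ge cL^3\log(1/\varepsilon),\\
\lambda_1\le C\min\big\{M^{2/3-\eta},\ \log(1/\varepsilon)\big\}^{-2\alpha}.
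\end{gather*}
\end{theorem}

\begin{proof}
Fix an integer $j\ge\max\{4\alpha,4/\eta\}$. Let $K=K_j$ be given by Proposition~\ref{prop:groups} and $\rho,K'$ by Lemma~\ref{lem:transfer}. The probability that two closed electrodes meet is at most $CM^2r^2$. The number of centers in $[-\rho,\rho]^2$ is binomial with mean $4\rho^2M$. For large $M_0$, the probability that two electrodes meet or that this number is less than $2\rho^2M$ is therefore at most $\delta/4$. We condition on the set of indices of the centers in $[-\rho,\rho]^2$, assuming it to have at least $2\rho^2M$ elements. These centers are then independent and uniform in $[-\rho,\rho]^2$.

Let $c_0\in(0,1)$ be small, and call a pair of integers $(\ell,k)$ {\em admissible} if
$$
16\le\ell\le c_0\log(1/\varepsilon),\qquad1\le k\le\ell,\qquad k\ell^{3/2}\le c_0M.
$$
For such a pair, there are enough centers to form $jk$ independent random tuples after division by $\rho$. Moreover, $\ell^{2\alpha}e^{K'\ell}\le\varepsilon^{-1/2}$. By Lemma~\ref{lem:discs}, $|J_0\kappa|\le|J\kappa|+C\varepsilon\|\kappa\|$ whenever the electrodes are disjoint. Lemma~\ref{lem:transfer} then gives
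$$
\|\kappa\|^2\le C\|\kappa\|_H\big(\ell^{-\alpha}\|\kappa\|+\ell^{-2\alpha}\varepsilon^{-1/2}|J\kappa|\big),
$$
and Young's inequality turns this into
\begin{equation}
\label{eq:key}
\|\kappa\|^2\le C_3\ell^{-2\alpha}\big(\|\kappa\|_H^2+\varepsilon^{-1}|J\kappa|^2\big).
\end{equation}
The estimate holds on a subspace of codimension at most $\nu=\nu(\ell,k)$, a random variable that depends only on the centers. By Proposition~\ref{prop:groups} and the min-max principle,
\begin{equation}
\label{eq:nu}
\E\,\nu(\ell,k)\le K\ell^3k^{-j},\qquad\lambda_{\nu(\ell,k)+1}\le C_3\ell^{-2\alpha}.
\end{equation}
We show that each of the three claims holds outside an event of conditional probability at most $\delta/4$. Recall that $L\ge\log M$ is large when $M_0$ is.

{\em The trace.} Let $\ell_0=4^p$ be the largest power of four not exceeding $c_0L$, and put $\ell_i=2^{-i}\ell_0$. The pairs $(\ell_i,2^i)$, $i=0,\dots,p$, are admissible. At most $\nu_i=\nu(\ell_i,2^i)$ posterior eigenvalues exceed $t_i=C_3\ell_i^{-2\alpha}$. Sorting the eigenvalues by size and using $\lambda_n\le\gamma_n$, we get
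$$
\psi_{\rm A}\le\sum_{n\ge1}\min\{\gamma_n,t_0\}+\sum_{i=0}^{p-1}t_{i+1}\nu_i+\gamma_1\nu_p.
$$
The first sum is at most $C\ell_0^{3-2\alpha}$, as is seen by splitting it at $n=\ell_0^3$. By \eqref{eq:nu} and $j\ge4\alpha$, the expectation of the remaining terms is at most
$$
C\ell_0^{3-2\alpha}\sum_{i\ge0}2^{i(2\alpha-3-j)}+C\ell_0^{(3-j)/2}\le C\ell_0^{3-2\alpha}.
$$
Markov's inequality gives the first claim.

{\em The information gain.} Choose $c_1>0$ so that $n=\lfloor c_1\ell^3\rfloor$ satisfies $\gamma_n\ge2C_3\ell^{-2\alpha}$ for all large $\ell$. Fix $k$ with $Kk^{-j}\le c_1\delta/16$, and then take $\ell\asymp L$ such that $(\ell,k)$ is admissible. Since $n\ge c_1\ell^3/2$, Markov's inequality shows that $\nu\le n/2$ with probability at least $1-\delta/4$. By \eqref{eq:Vn} and \eqref{eq:key}, we have $\|\kappa\|_H^2\le\varepsilon^{-1}|J\kappa|^2$ on a subspace of $V_n$ of dimension at least $n-\nu$. Hence $s_{n-\nu}^2\ge\varepsilon$, and $\psi_{\rm D}\ge\frac n4\log(1/\varepsilon)$.

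{\em The largest eigenvalue.} Take $\ell=\lfloor c_2\min\{M^{2/3-\eta},\log(1/\varepsilon)\}\rfloor$ and $k=\lceil\ell^\eta\rceil$. Since $(2/3-\eta)(3/2+\eta)\le1$, this pair is admissible for small $c_2$ and large $M_0$. Now $\E\,\nu\le K\ell^{3-\eta j}\le K/\ell\le\delta/4$. Thus $\nu=0$ with probability at least $1-\delta/4$, and \eqref{eq:nu} gives the last claim.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:random} identify the optimal values over all configurations of $M$ electrodes of radius $r\le\varepsilon M^{-3}$. For $M_0\le M\le1/\varepsilon$,
\begin{equation}
\label{eq:opt}
\inf\psi_{\rm A}\asymp L^{3-2\alpha},\qquad\sup\psi_{\rm D}\asymp L^3\log(1/\varepsilon).
\end{equation}
Both reach their noise-limited order precisely when $M\gtrsim(\log(1/\varepsilon))^{3/2}$. For exact data we obtain the following count.

\begin{corollary}
\label{cor:modes}
If $M\ge C\sqrt n$, then $J_0$ is injective on $V_n$ for almost every $(a_1,\dots,a_M)\in(\R^2)^M$. If $M(M-1)/2<n$, it is never injective on $V_n$.
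\end{corollary}

\begin{proof}
Choose $\ell\le Cn^{1/3}$ with $C_2\ell^{-\alpha}<\sqrt{\gamma_n}$. By Lemma~\ref{lem:det} with $W=\Pcal_\ell$, there is a tuple $b$ of distinct points in $[-1,1]^2$ for which $T_b$ is injective on $\Pcal_\ell$. Apply Lemma~\ref{lem:transfer} to this tuple with $K$ so large that $\nu=0$. For any configuration that contains the $N+1\le C\sqrt n$ points $\rho b_j$, the equation $J_0\kappa=0$ then implies $\|\kappa\|\le C_2\ell^{-\alpha}\|\kappa\|_H$. By \eqref{eq:Vn}, this forces $\kappa=0$ if $\kappa\in V_n$.

Hence some minor of order $n$ of $J_0|_{V_n}$ is not identically zero as a function of the centers. It is real-analytic, because the complexification in the proof of Theorem~\ref{thm:lower} applies equally to $a$ and $b$ in \eqref{eq:F}. Its zero set thus has measure zero. The second claim follows from the symmetry of \eqref{eq:sens} in $I$ and $\tilde I$.
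\end{proof}

\section{An example: the regular grid}
\label{sec:grid}
Equally spaced electrodes are the natural reference configuration, and they serve as the initial guess for the disc in \cite{HSS}. Their counterpart on the half-space can be far from optimal.

\begin{theorem}
\label{thm:grid}
Consider the layer case with $M=n^2\le1/\varepsilon$ electrodes of radius $0\le r\le\varepsilon M^{-3}$, centered at the points of an axis-parallel square grid of spacing $1/n$ in $[-\frac12,\frac12]^2$. Then
$$
\psi_{\rm A}\ge cM^{1/2-\alpha},\qquad\lambda_1\ge cM^{-\alpha}.
$$
If, in addition, $\eta\in(0,2/3)$, $M\ge M_0(\eta)$ and $\varepsilon\le\exp(-M^{2/3})$, then
$$
\frac{\psi_{\rm A}}{\inf\psi_{\rm A}}\ge cM^{\alpha/3-3/2},\qquad\frac{\lambda_1}{\inf\lambda_1}\ge c(\eta)M^{\alpha/3-2\alpha\eta},
$$
where the infima run over the placements of the same electrodes with centers in the same square.
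\end{theorem}

\begin{proof}
Let $x_1^\circ$ be the first coordinate of a grid point. Consider the $n$-dimensional space of perturbations
$$
\kappa(x)=\sin\big(2\pi n(x_1-x_1^\circ)\big)\sum_{k=0}^{n-1}d_k\cos\big(\pi k(x_3-1)\big),\qquad1<x_3<2.
$$
They satisfy $\|\kappa\|_H\le Cn^\alpha\|\kappa\|$. For grid points $a$ and $b$, the isometry $(x',x_3)\mapsto(a+b-x',x_3)$ interchanges $u_a$ and $u_b$ and changes the sign of $\kappa$. Thus $F_\kappa(a,b)=-F_\kappa(a,b)$, and so $J_0\kappa=0$. By Lemma~\ref{lem:discs}, $|J\kappa|\le C\varepsilon\|\kappa\|$, whence $Q(\kappa)\le Cn^{2\alpha}\|\kappa\|^2$. It follows that $\lambda_1\ge\dots\ge\lambda_n\ge cn^{-2\alpha}$, which proves the first two bounds. Under the additional assumptions $L=M^{2/3}$, and the ratios follow from Theorem~\ref{thm:random}.
\end{proof}

\section{Conclusions}
\label{sec:conc}
For linearized EIT on a half-space, with a buried perturbation, a Sobolev-type Gaussian prior and small electrodes, the optimal values of the two criteria of \cite{HSS} are given by \eqref{eq:opt}. No optimization method can improve a typical random configuration by more than a constant factor in either criterion. In contrast, for a periodic layer with $\alpha>9/2$ and small noise, moving the electrodes of a regular grid can reduce the mean square error by a power of their number.

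We have not estimated the constants, so the results do not predict the gain for a particular device. The upper bounds use the explicit Neumann function of the half-space and require very small electrodes, and the grid example uses periodicity. Bounded bodies, larger electrodes, the squared exponential priors of \cite{HSS} and the nonlinear problem are left open, as is the performance of the grid in the block case.

\begin{thebibliography}{99}

\bibitem{AAFS}
{\sc G.~S. Alberti, N.~Aroua, A.~Felisi, and M.~Santacesaria}, {\em Improved sample complexity for the Calder\'on problem with finite measurements}, arXiv:2612.22476, 2026.

\bibitem{APSS}
{\sc G.~S. Alberti, D.~Poletti, S.~Sanna, and M.~Santacesaria}, {\em Analytic inverse problems with finitely many random measurements}, arXiv:2608.14324, 2026.

\bibitem{Alexanderian}
{\sc A.~Alexanderian, P.~J. Gloor, and O.~Ghattas}, {\em On Bayesian A- and D-optimal experimental designs in infinite dimensions}, Bayesian Anal., 11 (2016), pp.~671--695.

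\bibitem{Arsene}
{\sc C.~Arsene}, {\em Computational comparison of optimal experimental design strategies for two- and three-dimensional lung electrical impedance tomography}, arXiv:2611.38687, 2026.

\bibitem{Berenstein}
{\sc C.~A. Berenstein and E.~Casadio Tarabusi}, {\em Integral geometry in hyperbolic spaces and electrical impedance tomography}, SIAM J. Appl. Math., 56 (1996), pp.~755--764.

\bibitem{Garde}
{\sc H.~Garde and N.~Hyv\"onen}, {\em Mimicking relative continuum measurements by electrode data in two-dimensional electrical impedance tomography}, arXiv:2001.10604, 2020.

\bibitem{HHH}
{\sc M.~Hanke, B.~Harrach, and N.~Hyv\"onen}, {\em Justification of point electrode models in electrical impedance tomography}, Math. Models Methods Appl. Sci., 21 (2011), pp.~1395--1413.

\bibitem{Harrach}
{\sc B.~Harrach}, {\em Uniqueness and Lipschitz stability in electrical impedance tomography with finitely many electrodes}, Inverse Problems, 35 (2019), 024005.

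\bibitem{HJMV}
{\sc N.~Hyv\"onen, A.~J\"a\"askel\"ainen, R.~Maity, and A.~Vavilov}, {\em Bayesian experimental design for head imaging by electrical impedance tomography}, SIAM J. Appl. Math., 84 (2024), pp.~1718--1741.

\bibitem{HSS}
{\sc N.~Hyv\"onen, A.~Sepp\"anen, and S.~Staboulis}, {\em Optimizing electrode positions in electrical impedance tomography}, SIAM J. Appl. Math., 74 (2014), pp.~1831--1851.

\bibitem{Mahler}
{\sc K.~Mahler}, {\em On some inequalities for polynomials in several variables}, J. London Math. Soc., 37 (1962), pp.~341--344.

\bibitem{Mandache}
{\sc N.~Mandache}, {\em Exponential instability in an inverse problem for the Schr\"odinger equation}, Inverse Problems, 17 (2001), pp.~1435--1444.

\bibitem{Marr}
{\sc R.~B. Marr}, {\em On the reconstruction of a function on a circular domain from a sampling of its line integrals}, J. Math. Anal. Appl., 45 (1974), pp.~357--374.

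\bibitem{SJ}
{\sc L.~Sarieddine and R.~Jimenez}, {\em Singular value counts and metric entropy in Calder\'on's inverse conductivity problem}, arXiv:2611.37652, 2026.

\bibitem{Smyl}
{\sc D.~Smyl and D.~Liu}, {\em Optimizing electrode positions in 2-D electrical impedance tomography using deep learning}, IEEE Trans. Instrum. Meas., 69 (2020), pp.~6030--6044.

\bibitem{Somersalo}
{\sc E.~Somersalo, M.~Cheney, and D.~Isaacson}, {\em Existence and uniqueness for electrode models for electric current computed tomography}, SIAM J. Appl. Math., 52 (1992), pp.~1023--1040.

\end{thebibliography}

\end{document}
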